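# Lagrangian Branch-and-Bound with O(m) Amortized Dual Steps per Node, and Matching Oracle Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Voorhis combined convex underestimates of the Lagrangian with one multiplier update per node, and concluded that the resulting branch-and-bound method converges in the limit. We determine how many Lagrangian subproblems such methods need. Consider a box-bounded quadratically constrained quadratic program with $m$ constraints, scaled so that its functions become convex after adding the squared norm of $r$ affine forms. We give a depth-first algorithm that solves at most $12m$ subproblems per node on average, apart from a logarithmic charge at the start and at each change of the target value. For small $\varepsilon$ it finds an $\varepsilon$-feasible, $\varepsilon$-optimal point, or proves infeasibility, with $O(m(4r/\varepsilon)^{r/2})$ subproblems. No constraint qualification is needed. Under an exact penalty condition and quadratic growth at finitely many minimizers, a variant needs $O(m\log(1/\varepsilon))$. Each bound saves a factor $\log(1/\varepsilon)$ over solving the node duals separately. For fixed $r$ and an unrestricted number of variables, both are optimal among randomized methods that access the problem only through Lagrangian subproblems.

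**Key words:** Lagrangian dual, Convex underestimate, Branch-and-bound, Oracle complexity, Quadratically constrained quadratic program

## 1. Introduction

We study the problem

$$
\text{(QCQP)}\qquad z^*=\min\{f_0(x): f_i(x)\le 0,\ i=1,\dots,m,\ x\in X\},
$$

where $X\subset\mathbb R^n$ is a bounded box, $m\ge1$, and each $f_i$ is quadratic. We put $z^*=+\infty$ if the problem is infeasible. Throughout, $y:X\to[0,1]^r$, $r\ge1$, is an affine map such that

$$
f_i(x)+|y(x)|^2\ \text{ is convex on } X,\qquad i=0,\dots,m. \tag{1}
$$

Here $|\cdot|$ is the Euclidean norm. After each $f_i$ is divided by a suitable positive constant, (1) holds with $r=n$. It holds with smaller $r$ when the negative eigenvectors of all the Hessians lie in a common $r$-dimensional subspace. Tolerances refer to the scaled functions.

Lagrangian bounds have long been combined with partitioning. Ben-Tal et al. [4], Dür and Horst [8] and Dür [7] showed that refining the partition closes the duality gap under suitable hypotheses. Kannan and Barton [11, 12] studied the convergence order of such bounds and the number of boxes that survive near a minimizer. These analyses take the bounding problem at each node as solved.

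Van Voorhis [20] dropped that requirement. His algorithm minimizes a convex underestimate of the Lagrangian, and its convergent version takes a single subgradient step per node. His main result, Proposition 3.2 of [20], states that every infinite branch leads to a global minimizer. No rate is given. The steps have length $1/k$ at depth $k$, so a multiplier of norm $V$ cannot be reached before depth about $e^{V-1}$.

Rates are known when every relaxation is solved accurately. Vavasis [21] approximates a quadratic program with $r$ negative eigenvalues by solving $O(\varepsilon^{-r/2})$ convex programs. Related counts with quadratic constraints are given by Luo et al. [16] and Yin [22]. The center-of-gravity method of Levin [14] and Newman [19] maximizes a dual function of $m$ multipliers with $O(m\log(1/\varepsilon))$ subproblems, and this is optimal for a general concave function at high accuracy [18]. Multiplying the estimates gives $O(m\varepsilon^{-r/2}\log(1/\varepsilon))$ subproblems in general, and $O(m\log^2(1/\varepsilon))$ when the tree has logarithmic size. We know of no better published bounds on this count at high accuracy.

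We show that the logarithmic cost of a dual solve need not be paid at every node. For fixed $r$ and small $\varepsilon$ our results are the following.

1. With no regularity assumption, $O(m\varepsilon^{-r/2})$ subproblems suffice for an $\varepsilon$-feasible, $\varepsilon$-optimal point. As $\varepsilon\to0$, these points accumulate only at global minimizers of a feasible problem (Proposition 3.2).
2. Any given strict lower bound on $z^*$ is proved with $O(m)$ subproblems per node, plus a start-up term that does not depend on how close the bound is to $z^*$ (Proposition 3.2).
3. Under an exact penalty condition and quadratic growth, $O(m\log(1/\varepsilon))$ subproblems suffice for finitely many minimizers, and $O(m\varepsilon^{-d/2})$ for a solution set of dimension $d>0$ (Proposition 4.1).
4. These bounds cannot be improved in the Lagrangian oracle model when $n$ is unrestricted (Proposition 5.1). In particular, in that model one dual step per node does not suffice to keep the tree size independent of $m$.

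The results concern a new multiplier rule, not the subgradient rule of [20]. They count subproblems rather than arithmetic operations.

Several ingredients are classical. The underestimate is of $\alpha$BB type [1], primal points are recovered as in Dantzig and Wolfe [6], and multipliers are chosen in level sets of a cutting-plane model [13]. Audet et al. [2] share cuts across a whole tree. Warm starts along solution paths are analyzed under smoothness assumptions in [15, 17]. The closest volume argument we know is that of Fomin and Gasnikov [9], who carry a cutting-plane volume estimate across the successive epochs of a single saddle-point computation. The new step here is a reflection inequality that carries the volume from one box to another, however far the optimal multipliers move.

Section 2 proves this inequality. Section 3 presents the algorithm and the main result. Section 4 treats implementation and the regular case, Section 5 proves the lower bounds, and Section 6 lists open questions.

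## 2. Convex underestimates and stored solutions

For a target value $z$, called the *level*, put

$$
G_z(x)=\max\{f_0(x)-z,\ f_1(x),\dots,f_m(x)\}.
$$

On $X$ we have $G_z\ge0$ if $z\le z^*$, and $G_z>0$ if $z<z^*$. An *$\varepsilon$-solution* is a pair $(x,z)$ with $x\in X$, $z\le z^*$ and $G_z(x)\le\varepsilon$. Thus $x$ violates no constraint by more than $\varepsilon$, and $f_0(x)\le z^*+\varepsilon$.

We use Fritz John multipliers $v=(v_0,\dots,v_m)$ in the unit simplex $\Delta$. For $c\in\mathbb R^r$ define

$$
L(x;c,v,z)=\sum_{i=0}^m v_if_i(x)-v_0z+|y(x)-c|^2,\qquad D(c,v,z)=\min_{x\in X}L(x;c,v,z).
$$

By (1), this minimization is a convex quadratic program over a box. We call it a *subproblem*.

We assume that a number $R\ge1$ is known such that $|f_i(x)|\le R$ for all $i$ at every subproblem solution $x$, and $|z^*|\le R$ if QCQP is feasible. Any bound on the $|f_i|$ over $X$ will do. All levels lie in $[-R,R]$, and logarithms are natural.

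A box $B=[\ell,u]\subset[0,1]^r$ has center $c=(\ell+u)/2$ and radius $\rho=|u-\ell|/2$. Since $\rho^2-|y-c|^2=(u-y)^T(y-\ell)$, the function $L-\rho^2$ is the usual convex underestimate of the Lagrangian on $\{x: y(x)\in B\}$.

**LEMMA 2.1.** *If $t\ge\rho^2$ and $D(c,v,z)>t$, then every feasible $x$ with $y(x)\in B$ satisfies $f_0(x)>z+t-\rho^2$.*

*Proof.* We have $v_0(f_0(x)-z)\ge L(x;c,v,z)-\rho^2>t-\rho^2\ge0$. Hence $0<v_0\le1$, and the claim follows. □

Subproblems are solved over all of $X$, so their solutions are informative at every node. We store them in a *pool* $\mathcal X$ and define

$$
\hat D(c,v,z)=\min_{x\in\mathcal X}L(x;c,v,z),\qquad \hat E(c,z)=\max_{v\in\Delta}\hat D(c,v,z).
$$

Both are $+\infty$ for an empty pool. Computing $\hat E$ is a linear program and requires no subproblem.

**LEMMA 2.2.** *For a nonempty pool, this linear program yields a point $\bar x=\bar x(c,z)\in X$ with*

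$$
G_z(\bar x)+|y(\bar x)-c|^2\le\hat E(c,z).
$$

*Proof.* Linear programming duality gives convex weights $\theta_x$ such that $\sum_{x\in\mathcal X}\theta_xL(x;c,v,z)\le\hat E(c,z)$ for every $v\in\Delta$. Put $\bar x=\sum\theta_xx$, use convexity of $L$ in $x$, and let $v$ range over the vertices of $\Delta$. □

In particular, $\hat E(c,z)\ge0$ for all $c$ when $z\le z^*$. Let

$$
W(c,z,a)=\{v\in\Delta:\hat D(c,v,z)\ge a\},
$$

and normalize $m$-dimensional volume so that $\operatorname{vol}\Delta=1$. This set can only shrink when $z$ increases or the pool grows. Part (iii) of the next lemma is the reflection inequality.

**LEMMA 2.3.** *Fix the pool and the level $z$, and omit $z$ from the notation. Let $t,t'>0$.*

*(i) If $\hat E(c)\ge b>a\ge a'$, then $\operatorname{vol}W(c,a')\le\big(\frac{b-a'}{b-a}\big)^m\operatorname{vol}W(c,a)$.*

*(ii) If $\hat E(c)\ge2t$, then $\operatorname{vol}W(c,t)\ge(1+3R/t)^{-m}$.*

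*(iii) If $\hat E(c)\ge0$ and $\hat E(2c-c')\ge0$, then*

$$
\operatorname{vol}W(c',-t')\le\Big(2+\frac{t'+2|c'-c|^2}{t}\Big)^m\operatorname{vol}W(c,-t).
$$

*Proof.* We may assume that the pool is nonempty. The function $\hat D(c,v)-|c|^2$ is a minimum of affine functions of $(c,v)$, so it is jointly concave.

(i) Choose $v^\circ$ with $\hat D(c,v^\circ)\ge b$. The homothety with center $v^\circ$ and ratio $(b-a)/(b-a')$ maps $W(c,a')$ into $W(c,a)$.

(ii) Each function $L(x;c,\cdot)$, $x\in\mathcal X$, varies by at most $3R$ on $\Delta$, and hence so does $\hat D(c,\cdot)$. Thus $W(c,t-3R)=\Delta$. Apply (i) with $b=2t$ and $a=t$.

(iii) Put $c''=2c-c'$ and choose $v''$ with $\hat D(c'',v'')\ge0$. For $v'\in W(c',-t')$, joint concavity gives

$$
\hat D\Big(c,\frac{v'+v''}2\Big)\ge\tfrac12\hat D(c',v')+\tfrac12\hat D(c'',v'')-|c'-c|^2\ge-\tau,
$$

where $\tau=t'/2+|c'-c|^2$. Therefore $\operatorname{vol}W(c',-t')\le2^m\operatorname{vol}W(c,-\tau-t)$. Apply (i) with $b=0$, $a=-t$ and $a'=-\tau-t$. □

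## 3. A Branch-and-Bound Algorithm

The algorithm has three layers. The innermost one processes a node with center $c$ against a threshold $t>0$.

**TEST$(c,t,z)$**

1. If $\hat E(c,z)\le2t$, return *open*.
2. Let $v$ be the centroid of $W(c,z,t)$. Solve the subproblem for $(c,v)$ and add its solution to the pool.
3. If $D(c,v,z)>t$, return *closed*. Otherwise go to 1.

The middle layer is a depth-first search with initial level $b$, step $\eta$ and tolerance $\delta\ge0$. It uses an integer $M\ge2$.

**SEARCH$(b,\eta,\delta)$**

Set $z=b$, empty the pool, and place $[0,1]^r$ on a stack. While the stack is nonempty, do the following.

1. Remove the top box $B$, with center $c$ and radius $\rho$. Run TEST$(c,\rho^2,z)$.
2. If the result is closed, discard $B$. If it is open and $2\rho^2>\delta$, bisect a longest edge of $B$ and push both halves. Otherwise put $B$ back.
3. If the stack is nonempty, let $c'$ be the center of its top box. Compute $\hat E(c,z)$ and $\hat E(2c-c',z)$. If either is at most $\delta$, make the corresponding point $\bar x$ the incumbent and replace $z$ by $z-\eta$. Stop if the level has now been lowered $M$ times.

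Whenever a box is put back, we have $\hat E(c,z)\le2\rho^2\le\delta$, so the level is lowered in step 3.

**ALGORITHM FOR SOLVING QCQP TO TOLERANCE $\varepsilon$**

*Initialization.* Put $N_\varepsilon=(4r/\varepsilon)^{r/2}$, $M=\lceil\sqrt{N_\varepsilon}\,\rceil$, $b=R$ and $\eta=2R/M$.

1. Run SEARCH$(b,\eta,\varepsilon/2)$, and let $z$ be its final level.
2. If there is no incumbent, declare QCQP infeasible and stop.
3. If $z=b$ or $\eta\le\varepsilon/2$, return the incumbent and $z$. Otherwise set $b\leftarrow z+\eta$, then $\eta\leftarrow\eta/M$, and go to 1.

**PROPOSITION 3.1.** *If the algorithm terminates, it returns an $\varepsilon$-solution or correctly declares infeasibility.*

*Proof.* Initially $b-M\eta=-R\le z^*$. Suppose that $b-M\eta\le z^*$ at the start of a search. If the search empties its stack, then every box was closed at a level at least $z$, and Lemma 2.1 gives $z<z^*$. Otherwise $z=b-M\eta$. In both cases $z\le z^*$, so the supposition also holds for the next search.

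If there is no incumbent, the first search has proved $z^*>R$, and QCQP is infeasible. If the last search lowered the level, Lemma 2.2 gives $G_{z+\eta}(\bar x)\le\varepsilon/2$. This yields $G_z(\bar x)\le\varepsilon$ when $\eta\le\varepsilon/2$. If the last search did not lower the level, the previous one has supplied an incumbent with $G_b(\bar x)\le\varepsilon/2$, and $z=b$. □

We now count subproblems, beginning with a single test. We use Grünbaum's theorem [10]: a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Put $\gamma=-\log(1-1/e)$, so that $1/\gamma<2.19$.

**LEMMA 3.1.** *TEST$(c,t,z)$ terminates. Let $\nu$ be the number of subproblems it solves, and let $V^-$ and $V^+$ be the volumes of $W(c,z,-t)$ before and after the test. Then*

$$
V^+\le3^me^{-\gamma(\nu-1)}V^-. \tag{2}
$$

*If $\nu\ge1$, then also*

$$
(1+3R/t)^{-m}\le e^{-\gamma(\nu-1)}V^-. \tag{3}
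$$

*Proof.* The case $\nu=0$ is clear. Let $W_j$ be the set $W(c,z,t)$ just before the $j$th subproblem. At that moment $\hat E(c,z)>2t$, so $\operatorname{vol}W_j\ge(1+3R/t)^{-m}$ by Lemma 2.3(ii).

Suppose that the $j$th subproblem has solution $x$ and is followed by another one. The affine function $L(x;c,\cdot,z)$ is at most $t$ at the centroid of $W_j$. It exceeds $2t$ somewhere on $\Delta$, because the test continues. It is therefore nonconstant, and Grünbaum's theorem gives $\operatorname{vol}W_{j+1}\le e^{-\gamma}\operatorname{vol}W_j$. Since $\operatorname{vol}W_1\le V^-$, termination and (3) follow.

Finally, apply Lemma 2.3(i) just before the last subproblem, with $b=2t$, $a=t$ and $a'=-t$. It gives $V^+\le3^m\operatorname{vol}W_\nu$, and hence (2). □

Next, we link successive tests. Tests with parameters $(c_j,t_j,z_j)$, $j=1,\dots,k$, performed in this order, form a *chain* if three conditions hold:

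- no point leaves the pool between the first test and the last;
- $z_1\le\dots\le z_k$;
- at the end of test $j<k$, both $\hat E(c_j,z_j)$ and $\hat E(2c_j-c_{j+1},z_j)$ are nonnegative.

Other tests may take place in between.

**LEMMA 3.2.** *Let $t_{\min}=\min_jt_j$. The number of subproblems solved in the tests of a chain is at most*

$$
k+\frac m\gamma\Big[\log\Big(1+\frac{3R}{t_{\min}}\Big)+\sum_{j<k}\log\Big(6+\frac{3t_{j+1}+6|c_{j+1}-c_j|^2}{t_j}\Big)\Big]. \tag{4}
$$

*Proof.* Attach the index $j$ to the quantities of Lemma 3.1. Apply Lemma 2.3(iii) at the end of test $j$. Raising the level and enlarging the pool only decrease volumes, so

$$
V_{j+1}^-\le\Big(2+\frac{t_{j+1}+2|c_{j+1}-c_j|^2}{t_j}\Big)^mV_j^+ .
$$

Let $p$ be the last index with $\nu_p\ge1$; if there is none, we are done. Multiply the displayed inequalities and (2) over $j<p$. Then use $V_1^-\le1$ and (3) for test $p$. Taking logarithms bounds $\gamma\sum_{j\le p}(\nu_j-1)$ by $m$ times the bracket in (4). □

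Third, we show that the terms of (4) are bounded on average in a depth-first search.

**LEMMA 3.3.** *Suppose that a search tests $N$ distinct boxes, with smallest squared radius $t_{\min}$, and lowers its level $J$ times. Then it solves at most*

$$
12mN+4m(J+1)\log(3+3R/t_{\min})
$$

*subproblems.*

*Proof.* There are at most $N+J$ tests. Cut their sequence wherever the level is lowered. By step 3 of SEARCH, each of the at most $J+1$ pieces is a chain.

Let $B'$ follow $B$ in depth-first order, with centers $c',c$ and radii $\rho',\rho$. The parent $A$ of $B'$ lies $u\ge0$ generations above $B$. A bisection reduces the squared radius by a factor of at most 4, so $\rho_A^2\le4^u\rho^2$. Also $\rho'\le\rho_A$ and $|c'-c|\le2\rho_A$. The corresponding term of (4) is thus at most

$$
\log(6+27\cdot4^u)\le\log33+u\log4 .
$$

The move from $B$ to $B'$ changes the depth by $1-u$. Depth is never negative, so the numbers $u$ sum to at most $N$. The total count is therefore at most

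$$
N+J+\frac m\gamma\big[N\log132+(J+1)\log(1+3R/t_{\min})\big].
$$

Since $\gamma^{-1}\log132<11$, the lemma follows. □

For $Y\subset\mathbb R^r$, let $P(Y,s)$ be the largest number of points of $Y$ whose pairwise distances exceed $s$. Sums of such numbers are a standard measure of the size of a branch-and-bound tree; see, for example, [3]. Our main result follows.

**PROPOSITION 3.2.** *Assume (1) and the bound $R$ of Section 2.*

*(a) For $0<\varepsilon\le1/R$, the algorithm returns an $\varepsilon$-solution or proves infeasibility after at most*

$$
700\,m\,(4r/\varepsilon)^{r/2}
$$

*subproblems.*

*(b) Run the algorithm with $\varepsilon_j=4^{-j}/R$, $j=0,1,\dots$. If QCQP is feasible, every accumulation point of the returned points is a global minimizer, and the returned levels converge to $z^*$. Otherwise, infeasibility is declared for all large $j$.*

*(c) Let $z\in[-R,R]$ and $z<z^*$. A search started at level $z$ with $\delta=0$ proves that $z<z^*$. If it tests $N$ boxes, it solves at most $15mN+4m\log(15R)$ subproblems. Moreover,*

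$$
N\le1+2r\,30^r\sum_{k\ge0}P(Y_k,2^{-k}),\qquad Y_k=\{y(x):x\in X,\ G_z(x)\le r4^{-k}\}.
$$

*Proof.* (a) Boxes at depth $rk$ are cubes with $2\rho^2=r4^{-k}/2$. They are not bisected once $4^k\ge r/\varepsilon$. Hence each search has $N\le2N_\varepsilon$ and $t_{\min}\ge\varepsilon/16$. Also

$$
J+1\le M+1\le2.5\sqrt{N_\varepsilon},\qquad \log(3+48R/\varepsilon)\le3\log(4/\varepsilon)\le6\log N_\varepsilon\le6\sqrt{N_\varepsilon}.
$$

By Lemma 3.3, a search solves at most $84mN_\varepsilon$ subproblems. The $p$th search has $\eta=2R/M^p$, and $M^8\ge16/\varepsilon^2\ge4R/\varepsilon$. There are therefore at most eight searches. Proposition 3.1 completes the proof.

(b) In the feasible case, the outputs satisfy $f_i(x_j)\le\varepsilon_j$ for $i\ge1$, and $f_0(x_j)-\varepsilon_j\le z_j\le z^*$. Compactness and continuity give both claims. In the infeasible case $\min_XG_R>0$. By Lemma 2.2, the first search finds no incumbent once $\varepsilon_j/2$ is below this minimum.

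(c) By Lemma 2.2, $\hat E(\cdot,z)\ge\min_XG_z>0$. So the level is never lowered, and all sufficiently small boxes are closed. The search ends with an empty stack, and Lemma 2.1 proves $z<z^*$. The tree has depth at most $N/2$, so $t_{\min}\ge2^{-N}/4$. Thus $\log(3+3R/t_{\min})\le\log(15R)+N\log2$, and Lemma 3.3 gives the count.

Now consider the open boxes at depth $rk+j$, where $0\le j<r$. They have disjoint interiors, volume at least $2^{-r(k+1)}$, and radius at most $\sqrt r\,2^{-k}/2$. By Lemma 2.2, their centers lie within $\sqrt r\,2^{-k}$ of $Y_k$. They are therefore contained in $P(Y_k,2^{-k})$ balls of radius $3\sqrt r\,2^{-k}$. A ball of radius $\sqrt r$ in $\mathbb R^r$ has volume at most $(2\pi e)^{r/2}<5^r$. Hence there are at most $30^rP(Y_k,2^{-k})$ such boxes. Each has two children, and summing over $j$ and $k$ bounds $N$. □

## 4. Algorithmic considerations

The proofs above use only that $X$ is compact and convex and that the $f_i$ are continuous and satisfy (1). They therefore extend beyond quadratic functions and boxes.

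Exact centroids are unnecessary. Suppose that every closed half-space containing the chosen multiplier contains a third of the volume of $W$. Then the proofs hold with $\gamma=\log(3/2)$. Such a point can be found with high probability by random sampling in polynomial time [5].

The pool can also be kept small. In the setting of Proposition 3.2(a), put $H=\log(3+48R/\varepsilon)$. Empty the pool after step 3 of SEARCH whenever it holds at least $8mH$ points. Each emptying cuts one chain and adds at most $4mH$ to the bound. If $Q$ subproblems are solved, there are at most $Q/(8mH)$ emptyings, so the bound at most doubles. By (3), one test adds at most $4mH$ points. The pool thus never exceeds $12mH$ points, the same order as for a single dual problem solved from scratch.

For regular problems, a breadth-first order gives better rates without prior knowledge of $z^*$. Suppose that QCQP is feasible, and let $S$ be the image under $y$ of its set of global minimizers. Assume that for some $\Lambda\ge1$ and $\kappa>0$,

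$$
G_z(x)\ge\frac{z^*-z}{\Lambda},\qquad G_{z^*}(x)\ge\kappa\operatorname{dist}(y(x),S)^2\qquad(x\in X,\ z\le z^*). \tag{5}
$$

The first inequality holds if $f_0+(\Lambda-1)\max\{0,f_1,\dots,f_m\}\ge z^*$ on $X$, that is, if there is an exact penalty. The second is quadratic growth.

**BREADTH-FIRST VARIANT**

A *run* uses a guess $\Gamma$ for $\Lambda$, initially $\Gamma=1$. It starts with $z=-R$, $U=+\infty$, an empty pool, and a list containing only $[0,1]^r$. At stage $k=0,1,\dots$, the list consists of cubes with squared radius $t=r4^{-k}/4$.

1. Run TEST$(c,2t,z)$ for each listed cube. If some result is open, keep its point $\bar x$ and go to 3.
2. If $z+t>U$, double $\Gamma$ and start a new run. Otherwise set $z\leftarrow z+t$ and go to 1.
3. If $4t\le\varepsilon$, return $(\bar x,z)$.
4. Set $U\leftarrow\min\{U,z+4\Gamma t\}$. Run TEST$(c,(4\Gamma+1)t,z)$ for each listed cube. Delete the closed cubes, replace each open cube in place by its $2^r$ subcubes, and begin the next stage.

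**PROPOSITION 4.1.** *Assume (5), and let $0<\varepsilon\le1$. The variant returns an $\varepsilon$-solution. The number of subproblems is*

*(i) $O(m(R+\log(1/\varepsilon)))$ if $S$ has at most $A$ points;*

*(ii) $O(m(R+\varepsilon^{-d/2}))$ if $d>0$ and $P(S,s)\le As^{-d}$ for $0<s\le1$.*

*The implied constants depend only on $r,\Lambda,\kappa,A$ and $d$. The method needs none of $\Lambda,\kappa,A,d$.*

*Proof.* By Lemma 2.1, feasible points over deleted cubes have $f_0>U$. When step 2 is reached, feasible points over listed cubes have $f_0>z+t$. Hence $z\le z^*$ throughout. In step 3, Lemma 2.2 gives $G_z(\bar x)\le4t$, so the output is an $\varepsilon$-solution.

Suppose that $\Gamma\ge\Lambda$. In step 4, (5) gives $z^*\le z+4\Gamma t$. Thus $U\ge z^*$, and no global minimizer is deleted. Whenever step 2 is reached we then have $z+t<z^*\le U$, so no new run is started. It therefore suffices to bound the cost of one run with $\Gamma<2\Lambda$.

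Call one pass through the list a *sweep*. Stage 0 has $O(R)$ sweeps, each consisting of one test. Every later stage begins with $U\le z+16\Gamma t$, so it has $O(1)$ sweeps. The last stage $K$ satisfies $2^K\le2\sqrt{r/\varepsilon}$. A cube that is open in step 4 has a point $\bar x$ with

$$
\kappa\operatorname{dist}(y(\bar x),S)^2+|y(\bar x)-c|^2\le2(4\Gamma+1)t .
$$

Consequently all cubes of stage $k$ lie within $O(2^{-k})$ of $S$. Since $z$ is nondecreasing and at most $z^*$, every subsequence of the tests of a run is a chain.

In case (i), each stage has $O(1)$ cubes, so there are $O(R+K)$ tests. Assign each test to a point of $S$ nearest to its center. This gives at most $A$ chains. Consecutive tests in one chain satisfy $t_{j+1}+|c_{j+1}-c_j|^2=O(t_j)$, and (4) proves the claim.

In case (ii), stage $k$ has $O(2^{dk})$ cubes. Take stage 0 as one chain, at cost $O(mR)$, and take each later sweep as a chain. Two consecutive cubes whose last common ancestor lies $u$ stages above them contribute $O(u)$ to the sum in (4). The list is in depth-first order, so these numbers $u$ sum to at most the number of cubes in stages $1,\dots,k$. That number is $O(2^{dk})$. A sweep therefore costs $O(m(2^{dk}+k+\log R))$. Summing over $k\le K$ gives $O(m(R+\varepsilon^{-d/2}))$. □

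## 5. Lower bounds

We allow a stronger oracle than our algorithms use. A query consists of $v\in\Delta$ and any proper lower semicontinuous function $\varphi:[0,1]^r\to\mathbb R\cup\{+\infty\}$. The oracle returns a minimizer $x\in X$ of

$$
\sum_{j=0}^mv_jf_j(x)+\varphi(y(x)), \tag{6}
$$

together with $f_0(x),\dots,f_m(x)$. It may choose any minimizer, and its choice may depend on earlier queries. A method has no other access to the $f_j$. The model covers subgradient, bundle and column generation methods that branch and convexify in $y$. It even permits exact minimization of the nonconvex Lagrangian with $y$ restricted to a box.

Fix $K\ge1$ and put $s_k=8^{-k}$. Let $S\subset[0,1]^r$ be any nonempty finite set whose pairwise distances exceed $s_K$. We construct problems whose minimizers project onto $S$, and in which $m$ independent signs are hidden in each cluster of $S$ at each scale. For a single point, the construction is a form of the nested-interval argument of Nemirovski and Yudin [18].

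For $0\le k\le K$, the *$k$-clusters* are the components of the graph on $S$ that joins points at distance at most $s_k$. These partitions are nested. Let $n_k$ be the number of $k$-clusters.

**LEMMA 5.1.** $\sum_{k=0}^KP(S,s_k)\le4\sum_{k=0}^Kn_k$.

*Proof.* Write $P_k=P(S,s_k)$. For $k\ge1$, choose $P_{k-1}$ points of $S$ with pairwise distances exceeding $8s_k$. All but at most $n_k$ of them share their $k$-cluster with another chosen point. From each such point $p$, a path in the graph leads to a point $p'$ with $s_k<|p'-p|\le2s_k$. All these points $p$ and $p'$ have pairwise distances exceeding $s_k$. Hence $P_{k-1}\le n_k+P_k/2$. Sum over $k$ and use $P_K=n_K$. □

For each $k\le K$, each $k$-cluster and each $i\in\{1,\dots,m\}$, choose a sign. Let $\sigma_k(p,i)$ be the sign belonging to $i$ and the $k$-cluster of $p$. Define

$$
a_k(p,i)=\tfrac34\sum_{l<k}\sigma_l(p,i)s_l\qquad(0\le k\le K+1),
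$$

$$
h_{p,i,k}(w)=s_k\Big(\frac{s_k}2-\sigma_k(p,i)\big(w-a_k(p,i)\big)\Big)\qquad(0\le k\le K).
$$

In a *base* instance, $h_{p,i,K+1}\equiv0$ for all $(p,i)$. A *planted* instance differs from a base instance at one pair $(p,i)$, where $h_{p,i,K+1}\equiv s_K^2/2$.

Suppress the pair $(p,i)$ for a moment. For $l\ge k$ we have $|a_l-a_k|\le\frac67(s_k-s_l)$, and so

$$
|a_l-a_k|+s_l/2\le s_k. \tag{7}
$$

For $k<l\le K$ this gives $h_l(w)\le s_l(s_k+|w-a_k|)$. Hence, in both kinds of instance and for $k\le K$,

$$
h_l(w)\le s_k\big(s_k/2+|w-a_k|\big)\qquad(k\le l\le K+1). \tag{8}
$$

Equality holds for $l=k$ if $\sigma_k(w-a_k)\le0$.

The variables are $x=(y,\lambda)$. Here $y\in[0,1]^r$, and there is one $\lambda_\omega\in[0,m+3]$ for each triple $\omega=(p_\omega,i_\omega,k_\omega)$ with $p_\omega\in S$, $1\le i_\omega\le m$ and $0\le k_\omega\le K+1$. Put

$$
\beta_\omega=\sqrt{2r+|p_\omega|^2},\qquad \mu=\sum\lambda_\omega,\qquad \xi=\sum\lambda_\omega p_\omega,\qquad \zeta=\sum\lambda_\omega\beta_\omega,
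$$

and define

$$
q(x)=\tfrac12(\zeta^2-|\xi|^2)+|y-\xi|^2-2r\mu+r,
$$

$$
f_j(x)=q(x)-\frac1{96}\sum_\omega\lambda_\omega h_\omega\big(4m\,\mathbf 1_{\{j=i_\omega\}}-1\big),\qquad j=0,\dots,m.
$$

Condition (1) holds because $q+|y|^2=\frac12\zeta^2+\frac12|\xi-2y|^2-2r\mu+r$. Since each $h_\omega$ is affine, for $v\in\Delta$ we have

$$
\sum_jv_jf_j=q-\frac1{96}\sum_\omega\lambda_\omega h_\omega(w_{i_\omega}),\qquad w_i=4mv_i-1. \tag{9}
$$

**LEMMA 5.2.** *A base instance has $z^*=0$, its minimizers project onto $S$, and*

$$
G_z(x)\ge\operatorname{dist}(y,S)^2/24+|z|/2\qquad(x\in X,\ z\le0). \tag{10}
$$

*A planted instance has $z^*\le-s_K^2/192$. In both cases one may take $R=2r+2m(m+3)$.*

*Proof.* We first bound $q$ from below. On $[0,1]^r$, the function $\sqrt{2r+|p|^2}$ has Lipschitz constant at most $1/\sqrt3$. Hence

$$
\beta_\omega\beta_{\omega'}-p_\omega^Tp_{\omega'}=2r+\tfrac12\big(|p_\omega-p_{\omega'}|^2-(\beta_\omega-\beta_{\omega'})^2\big)\ge2r+\tfrac13|p_\omega-p_{\omega'}|^2 .
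$$

Let $\bar p=\xi/\mu$, with $\bar p$ arbitrary if $\mu=0$. Expanding $\zeta^2-|\xi|^2$ gives

$$
q\ge\frac\mu3\sum\lambda_\omega|p_\omega-\bar p|^2+r(\mu-1)^2+|y-\xi|^2. \tag{11}
$$

If $\frac12\le\mu\le2$, the last two terms sum to at least $\frac12|y-\bar p|^2\ge\frac\mu4|y-\bar p|^2$. For all other $\mu$ we have $q\ge r(\mu-1)^2\ge\max\{r\mu/2,\ r/4\}$. In either case,

$$
q\ge\tfrac16\sum\lambda_\omega|p_\omega-y|^2,\qquad q\ge\tfrac1{12}\operatorname{dist}(y,S)^2. \tag{12}
$$

Consider a base instance and a point $x$. Let $p^*\in S$ be nearest to $y$, and choose $v$ so that $w_i=a_{K+1}(p^*,i)$. Since $|w_i|\le1$, this defines $v\in\Delta$ with $v_0\ge\frac12$. We claim that

$$
h_{p,i,k}(w_i)\le2|p-p^*|^2 .
$$

This is clear for $k=K+1$. If $p$ and $p^*$ share their $k$-cluster, then $\sigma_k(w_i-a_k)\ge(\frac34-\frac3{28})s_k$, so $h_{p,i,k}(w_i)\le0$. Otherwise, let $l\le k$ be the first index at which their clusters differ. Then $|p-p^*|>s_l$ and $a_l(p,i)=a_l(p^*,i)$. Applying (7) to both points gives $h_{p,i,k}(w_i)\le2s_ks_l\le2s_l^2$, which proves the claim.

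Since $|p-p^*|\le2|p-y|$, equations (9) and (12) now give

$$
\sum_jv_jf_j\ge q/2\ge\operatorname{dist}(y,S)^2/24 .
$$

Together with $G_z\ge\sum_jv_jf_j-v_0z$, this proves (10).

Take $y=p$ and let $\lambda$ be the unit vector of $(p,i,K+1)$. Then $q=0$. All $f_j$ equal $0$ in a base instance, and all equal $-s_K^2/192$ if $(p,i)$ is planted. This proves the statements about $z^*$ and the minimizers.

Finally, $|h_\omega(w)|/96\le m$ for $-1\le w\le4m-1$. For fixed $y$, expression (9) is at most $2r$ at $\lambda=0$. By (11), it is at least $r(\mu-1)^2-m\mu$, which exceeds $2r$ when $\mu>m+3$. So every minimizer of (6) has $\mu\le m+3$, even if the upper bounds on $\lambda$ are dropped. At such a point $0\le q\le2r+m\mu$, and hence $|f_j|\le R$. In particular, $0\ge z^*\ge\min_Xf_0\ge-R$. □

Now let the signs be independent and uniform. We describe an oracle that *exposes* them only as needed. A pair $(p,i)$ is *finished* when $\sigma_0(p,i),\dots,\sigma_K(p,i)$ have all been exposed.

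**LEMMA 5.3.** *There is a valid oracle with two properties. Conditionally on the past, each call exposes at most $2^{r+2}$ signs in expectation. Its behavior depends only on the queries, the exposed signs, and the constants $h_{p,i,K+1}$ of finished pairs.*

*Proof.* Given $(v,\varphi)$, the oracle proceeds in rounds. In each round it forms a surrogate of (6), written as in (9), as follows. For each unfinished pair $(p,i)$, let $k$ be the first index whose sign is unexposed. Delete the variables $(p,i,l)$ with $l>k$, and replace $h_{p,i,k}(w_i)$ by

$$
s_k\big(s_k/2+|w_i-a_k(p,i)|\big).
$$

Call $(p,i,k)$ a *tentative* variable. The surrogate involves only the permitted information. As in Lemma 5.2, the upper bounds on $\lambda$ are redundant in it.

Moving the weight of the deleted variables to $(p,i,k)$ leaves $q$ unchanged. By (8), the surrogate's minimum is therefore at most that of (6). For fixed $y$, $\xi$ and $\zeta$, the surrogate is a linear program in $\lambda\ge0$ with $r+1$ equations and a bounded feasible set. It thus has a minimizer with at most $r+1$ nonzero $\lambda_\omega$. Select one by a fixed rule.

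Expose, one at a time, the signs of the tentative variables in its support. Call a sign *favorable* if it equals $-\operatorname{sgn}(w_i-a_k)$, with $\operatorname{sgn}0=1$. Variables sharing a sign have the same $w_i$ and $a_k$, so this is unambiguous. At the first unfavorable sign, begin a new round.

If no sign is unfavorable, equality holds in (8) for every tentative variable in the support. The selected point then has the same value in (6) as in the surrogate, so it minimizes (6). Return it. Its function values involve only the permitted information.

Each newly exposed sign is favorable with conditional probability $\frac12$. A call ends no later than its first run of $r+1$ consecutive favorable signs. The expected waiting time for such a run is $2^{r+2}-2$. □

**PROPOSITION 5.1.** *Let $0<\varepsilon\le64^{-K}/400$. Consider a randomized method in the oracle model above, which may know $S$ and the construction. Suppose that, for every valid oracle, it declares $z^*\ge-2\varepsilon$ with probability at least $\frac23$ on each base instance, and with probability at most $\frac13$ on each planted instance. Then, for some base instance and some valid oracle, its expected number of calls is at least*

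$$
\frac{m}{48\cdot2^r}\sum_{k=0}^KP(S,8^{-k}). \tag{13}
$$

*Proof.* Use random signs and the oracle of Lemma 5.3. Fix $(p,i)$. Run the method on the base instance and on the instance planted at $(p,i)$, with the same signs and the same internal randomness. The two runs coincide unless $(p,i)$ becomes finished in the base run. That event must therefore have probability at least $\frac13$.

This holds for every pair. Hence each of the $m\sum_kn_k$ signs is exposed in the base run with probability at least $\frac13$. By Lemma 5.3, the expected number of calls is at least $m\sum_kn_k/(3\cdot2^{r+2})$. Apply Lemma 5.1, and fix signs for which the conditional expectation is at least the average. □

Any method that computes $\varepsilon$-solutions meets the hypothesis. By (10), its returned level is at least $-2\varepsilon$ on a base instance. On a planted instance the level is at most $z^*<-2\varepsilon$. Any method that validly certifies the bound $-2\varepsilon$ also meets the hypothesis.

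To compare with the upper bounds, let $\varepsilon\le\min\{1/R,\ 1/25600\}$ and take $K$ as large as Proposition 5.1 allows. Then $s_K<160\sqrt\varepsilon$. Note that $R$ does not depend on $\varepsilon$, and that base instances satisfy (5) with $\Lambda=2$ and $\kappa=1/24$.

*Worst case.* Let $S$ be a maximal $s_K$-separated subset of $[0,1]^r$. Comparing volumes gives $|S|\ge(\sqrt r/(5s_K))^r$. So (13) is at least $\frac m{48}\,1600^{-r}(r/\varepsilon)^{r/2}$. Proposition 3.2(a) is optimal up to a factor $2^{O(r)}$.

*Regular problems.* A single point gives $\Omega(m\log(1/\varepsilon))$. For $0<d\le r$, take a maximal $s_K$-separated subset of a compact set with packing numbers of order $s^{-d}$, such as a product of Cantor sets, or the cube when $d=r$. This gives $\Omega(m\varepsilon^{-d/2})$. Both parts of Proposition 4.1 are thus optimal in $m$ and $\varepsilon$ as $\varepsilon\to0$.

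*Every solution set.* Let $S$ be arbitrary and put $z=-2\varepsilon$. By (10), the set $Y_k$ lies within $\sqrt{24r}\,2^{-k}$ of $S$, and it is empty when $r4^{-k}<\varepsilon$. Also $\log(15R)=O(K)$. The bound of Proposition 3.2(c) is therefore within a factor depending only on $r$ of (13), for every admissible $S$.

## 6. Conclusions and future work

For fixed $r$, the amortized number of Lagrangian subproblems per node is of order $m$, whatever the accuracy and the conditioning. This replaces the limiting statement of [20] by an optimal rate, obtained with a different multiplier rule.

Three questions remain. First, the instance-dependent bound of Proposition 3.2(c) starts from a given valid level, while Proposition 4.1 needs (5). We do not know whether the former bound can be attained on every instance when $z^*$ is unknown. Second, the hard instances have $r+m|S|(K+2)$ variables, and the lower bound does not apply to algorithms that read the coefficient matrices. Third, we have made no computational tests. It would be useful to know whether centers cheaper than the centroid, such as the analytic center, allow the same amortization.
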